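# What Can the Teachers Teach? Diversity Limits of Top-$k$ Gradient Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

DataLens trains a differentially private generator by letting $N$ teacher discriminators, each holding $m$ records, vote with the signs of their $k$ largest gradient coordinates. Privacy favors many teachers, so $m$ is small. We ask how much of the variation in the data such a vote can pass on. We answer this for $d$-dimensional Gaussian data, whose records have mean squared distance $d$ from the mean.

Suppose that each teacher's gradient points toward one of its own records, as it does for optimal Wasserstein critics. However the teachers choose, and however many there are, the vote balances only within squared distance $O\big(d\ln(md)/(k\ln(ed/k))\big)$ of the mean. Correlations multiply this bound by the top eigenvalue of the correlation matrix. We prove a corresponding bound for noisy, thresholded training. For isotropic data and $k$ proportional to $d$, every optimal generator concentrates on a sphere of squared radius $\Theta(\ln m)$, and we find the leading constant. If teachers may aim at convex combinations of their records, the largest squared radius becomes $\Theta(\sqrt m)$. This gain comes entirely from the nonlinearity of the vote.

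## 1 Introduction

The PATE framework [15] protects sensitive data by dividing it among teachers and releasing only their noisy votes. DataLens, due to Wang et al. [22], applies it to image generation. Each teacher computes a gradient at a synthetic record, and the aggregator TopAgg reduces that gradient to $k$ signs. The record then moves according to the noisy tally. Overcoming the noise takes many teachers: on MNIST, 4000 teachers share 60,000 images, so each sees 15.

The convergence analysis in [22] treats teacher gradients as unbiased estimates for an abstract objective. It does not identify the distribution that the generator approaches. A trained discriminator is a nonlinear function of its shard, so many small discriminators need not add up to one large one. This leads to our question: *with ideal teachers, and as many of them as we like, how diverse can the synthetic data be?*

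Work on minibatch Wasserstein losses shows that small samples can produce a wrong minimizer [1, 19]. It does not cover voting, where the update is discontinuous and arbitrary teachers need not minimize any loss. We therefore bound all points at which the vote can balance, simultaneously for all teacher strategies in a given class.

**Technical Contributions.**

- For teachers that point at their own records, we bound every rest point of the vote, for all $k$ and all correlation matrices (Theorem 1). With $N\ge d$ and isotropic data, retaining half the variance requires $md\ge e^{\Omega(k)}$.
- We show that TopAgg, including its noise and threshold, drives synthetic records toward the mean (Theorem 2).
- We determine the radius and the value of the optimal generator to leading order (Theorem 3). This also shows that Theorem 1 is tight when $k\propto d$ and $m\ge d^{\Omega(1)}$.
- For teachers that blend their records, we prove matching upper and lower bounds of order $\sqrt m$ (Theorem 4).

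## 2 Preliminaries

We first recall the aggregator and then collect the Gaussian facts that we need. Throughout, $d,m\ge2$ and $1\le k\le d$. The letters $c,C$ denote positive constants. They are universal in Theorems 1 and 2, and may depend on $\kappa=\lim k/d$ in Theorems 3 and 4.

### 2.1 Gradient Compression and Aggregation

Write $|z|$ for the Euclidean norm, $|z|_1$ for the $\ell_1$ norm, and $\|z\|$ for the sum of the $k$ largest $|z_j|$. With $\rho_u(s)=(|s|-u)_+$,
$$\|z\|=\min_{u\ge0}\Big(ku+\sum_j\rho_u(z_j)\Big),\tag{1}$$
and the $k$-th largest magnitude attains the minimum.

The *ballot* $b(z)$ keeps the signs of the $k$ entries of largest magnitude and is zero elsewhere. It is the gradient of $\|z\|$. At ties we allow any subgradient. TopAgg compresses a gradient $z$ to exactly $b(z)$ when its top $k$ entries all reach the clipping constant ($10^{-5}$ in [22]) or have equal magnitude. We work in this regime.

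TopAgg sums the ballots, adds $\mathcal N(0,\sigma^2)$ noise to each coordinate, and thresholds at $\pm\beta N$ to obtain $\bar g\in\{-1,0,1\}^d$. Given a tally $f$ in one coordinate, its expected output is
$$h(f)=\bar\Phi\Big(\frac{\beta N-f}{\sigma}\Big)-\bar\Phi\Big(\frac{\beta N+f}{\sigma}\Big),$$
where $\bar\Phi$ is the standard normal tail. The function $h$ is odd and strictly increasing. So the expected update vanishes exactly when the tally does.

### 2.2 Gaussian Inequalities

Let $G$ be standard normal with density $\phi$. The hazard rate $\lambda(u)=\phi(u)/\bar\Phi(u)$ is increasing and strictly convex on $\mathbb R$ [17]. It satisfies $u\le\lambda(u)\le u+1/u$ for $u>0$.

Let $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and largest eigenvalue $\Lambda$. The Gaussian Hölder inequality [5, Theorem 1] states that
$$\mathbb E\exp\Big(\frac1\Lambda\sum_jf_j(Y_j)\Big)\le\prod_j\big(\mathbb Ee^{f_j(G)}\big)^{1/\Lambda}.\tag{2}$$

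Given $|G-s|=r$, the sign of $G-s$ has mean $-\tanh(sr)$. Hoeffding's lemma therefore gives
$$\mathbb E\big[e^{\theta\,\mathrm{sign}(G-s)}\,\big|\,|G-s|=r\big]\le\exp\big(\theta^2/2-\theta\tanh(sr)\big).\tag{3}$$

## 3 Teacher Model & Goal

### 3.1 Targets and Rest Points

The shards $S_1,\dots,S_N$ each contain $m$ independent records from $\mathcal N(0,\Sigma)$, with $\Sigma$ as above. Centering loses no generality, since the model is translation equivariant. The generator has unlimited capacity, so synthetic records move freely.

A teacher *points* if its ballot at $x$ is $b(y-x)$ for some target $y$ in its shard. It *blends* if $y$ may lie anywhere in the convex hull of the shard. The target may depend on $x$, the generator, the training history, and even the other shards.

A *selection* is a measure $\nu=\frac1N\sum_i\nu_i$, where $\nu_i$ is a distribution on the allowed targets of teacher $i$.

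**Definition 1.** A point $x$ is a *rest point* if $\int b(y-x)\,d\nu(y)=0$ for some selection $\nu$ and some choice of subgradients. Equivalently, $x$ minimizes $z\mapsto\int\|y-z\|\,d\nu(y)$.

This includes every point with a zero tally, whatever $\beta$ and $\sigma$ are. Our goal is to bound $|x|^2$ over all rest points. Such a bound limits the total variance of any generator supported on them, while the data have total variance $d$.

### 3.2 Ideal Discriminators Point

**Wasserstein critics.** The critics whose gradients lie in the convex hull of the ballots are the functions that are 1-Lipschitz for $\|\cdot\|$. The best of them separates a generator $Q$ from the empirical law $P_i$ of $S_i$ by the transport distance $W(Q,P_i)$ with cost $\|y-x\|$.

By Kantorovich duality, an optimal critic has the form $\max_{y\in S_i}(u_y-\|y-x\|)$. Its gradient is $b(y-x)$ for a maximizing $y$, and TopAgg leaves this gradient unchanged. These teachers point, and their joint objective is
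$$F(Q)=\frac1N\sum_iW(Q,P_i).$$
With a single teacher, the minimizer is the dataset itself. Any loss of diversity in the minimizer therefore comes from the partition.

**Log-loss discriminators.** For the loss used in [22], smooth $P_i$ and $Q$ with $\mathcal N(0,s^2I)$ to obtain densities $p_s,q_s$. The optimal discriminator is $\Gamma_s=p_s/(p_s+q_s)$, and
$$s^2\nabla\ln\Gamma_s=(1-\Gamma_s)(\bar y_{P_i}-\bar y_Q),$$
where the bars denote Gaussian-weighted means around $x$. Let $x\in\operatorname{supp}Q\setminus S_i$ have a unique nearest record $y$. As $s\to0$, we have $\Gamma_s(x)\to0$, $\bar y_Q\to x$ and $\bar y_{P_i}\to y$. In this limit the teacher again points.

## 4 Diversity Analysis of Top-$k$ Voting

We treat rest points first, followed by the training iteration, the optimal generator, and blending teachers. Proofs not given here are in Appendix A.

### 4.1 Rest Points of Pointing Teachers

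Define
$$e_k=\frac kd\ln\frac{ed}k,\qquad R=\Lambda\Big(\ln(md)+\frac{d\ln d}N\Big).$$

**Theorem 1 (Collapse of all rest points).** *If $R\le ck$, then with probability at least $1-e^{-d}$ every rest point of pointing teachers satisfies*
$$\frac{|x|^2}d\le\frac{CR}{k\ln(ed/k)}.$$

For $N\ge d$, we have $R\le2\Lambda\ln(md)$. A rest point with $|x|^2\ge d/2$ then requires $md\ge e^{ck/\Lambda}$.

The proof rests on a drift inequality. Choose $t$ with $\Pr(|G|>t)=k/(4d)$, so that $t>1$ and $t^2\asymp\ln(ed/k)$. Put
$$p(s)=\Pr(|G-s|>t),\qquad\psi(s)=p(s)\tanh^2(ts),\qquad\Psi(x)=\sum_j\psi(x_j).$$
For $|s|\le t$, the bound $\lambda(u)\ge u$ gives $p(s)\ge\bar\Phi(t)e^{t|s|/2}$. Also $e^{v/2}\tanh^2v\ge cv^2$ for $v\ge0$. For $|s|>t$, we have $p(s)\ge1/2$. Hence
$$\psi(s)\ge c\,e_ks^2\quad(|s|\le t),\qquad\psi(s)\ge\tfrac14\quad(|s|>t).\tag{4}$$

**Lemma 1 (Drift).** *With probability at least $1-e^{-d}$, the following holds for all $x\in[-4d,4d]^d$, all $\alpha\in[1,4]^d$, and the mean ballot $V$ at $x$ of every pointing selection:*
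$$\sum_j\alpha_j\tanh(tx_j)V_j\le CR-c\min\{\Psi(x),k\}.$$

**Proof Sketch.** A randomly chosen record votes toward the mean, by (3). Once the cutoff between voted and unvoted coordinates is fixed, the exponential moment of its ballot can be bounded by (2). Choosing among $m$ records and polynomially many cutoffs offsets the inward drift by only $O(\Lambda\ln(md))$.

### 4.2 Convergence Analysis of Noisy Training

Let a synthetic record follow $x_{n+1}=\Pi(x_n+\gamma\bar g_n)$. Here $\Pi$ clips to a box that contains $0$ and $x_0$ and lies in $[-4d,4d]^d$. We assume $0\le\beta\le1$ and $\sigma\ge N$, as in the MNIST and CelebA experiments of [22] at $\varepsilon=1$.

**Theorem 2 (Collapse during training).** *On the event of Lemma 1, every adaptive pointing strategy satisfies*
$$\frac1T\sum_{n<T}\mathbb E\min\Big\{k,\sum_j\min\{1,e_kx_{n,j}^2\}\Big\}\le CR+\frac{C\sigma}N\Big(\frac{|x_0|_1}{\gamma T}+\gamma td\Big).$$

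*Proof.* For $|f|\le N$, we have $\phi(1)+\phi(2)\le\sigma h'(f)\le2\phi(0)$. Thus $h(NV_j)=\alpha_jNV_j/(4\sigma)$ with $\alpha_j\in[1,4]$.

Let $U(x)=t^{-1}\sum_j\ln\cosh(tx_j)$. Then $0\le U(x)\le|x|_1$, the Hessian of $U$ is at most $tI$, and clipping does not increase $U$. Conditionally on the past and the current ballots,
$$\mathbb EU(x_{n+1})\le U(x_n)+\frac{\gamma N}{4\sigma}\big(CR-c\min\{\Psi(x_n),k\}\big)+\frac{\gamma^2td}2.$$
Sum over $n$ and apply (4). ∎

For $\varepsilon\le1$, the Rényi bound of [22] makes these $T$ queries $(\varepsilon,\delta)$-private with $\sigma\asymp\sqrt{kT\ln(1/\delta)}/\varepsilon$. Take $T$ large enough that $\sigma\ge N$, and let $\gamma=T^{-1/2}$ and $|x_0|_1\le d$. The last term in Theorem 2 is then $O\big(td\sqrt{k\ln(1/\delta)}/(\varepsilon N)\big)$. With enough teachers, the collapse occurs within a fixed privacy budget.

### 4.3 The Optimal Generator

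**Setup and Assumptions.** In this subsection and the next,
$$\Sigma=I,\qquad d\to\infty,\qquad k/d\to\kappa\in(0,1],\qquad N\ge d\ln d.$$
Define $\tau\ge0$ by $\Pr(|G|>\tau)=\kappa$, and write $\lambda=\lambda(\tau)=2\phi(\tau)/\kappa$.

**Theorem 3 (Exact radius).** *Let $\ln m=o(d)$. With probability tending to one:*

*(a) Every rest point of pointing teachers satisfies $|x|^2\le C\ln m$.*

*(b) If also $m\to\infty$, then*
$$F(\delta_0)-\min_QF(Q)=(1+o(1))\frac{\ln m}\lambda,$$
*and every minimizer $Q$ satisfies*
$$\int\Big|\frac{\kappa\lambda^2|x|^2}{2\ln m}-1\Big|\,dQ(x)=o(1).$$

**Proof Sketch.** Near the mean, the random top-$k$ cutoff can be replaced by $\tau$. Convexity of the hazard rate then shows that the best use of the choice among $m$ records is to move many coordinates slightly. At radius $r$, this gains about $r\sqrt{2\kappa\ln m}-\kappa\lambda r^2/2$. A soft-covering construction attains the maximum while using all records equally.

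Since $\kappa\lambda^2\asymp\kappa\ln(e/\kappa)$, part (b) matches Theorem 1 up to a universal constant when $m\ge d^{\Omega(1)}$. The factor $\Lambda$ is necessary too. Repeating every coordinate $\Lambda$ times, and multiplying $k$ by $\Lambda$, preserves rest points and multiplies their squared norms by $\Lambda$.

### 4.4 Teachers That Blend Their Records

Kernel density scores and barycentric transport maps aim at weighted averages of records. If the aggregator averaged the vectors $y-x$, blending would gain nothing, because a blended target acts like a randomly chosen record. Ballots behave differently.

**Theorem 4 (Square-root law).** *Fix $m\ge2$. With probability tending to one, the rest points of blending teachers satisfy*
$$c\sqrt m\le\sup|x|^2\le C\sqrt m,$$
*where $c$ and $C$ depend only on $\kappa$.*

**Proof Sketch.** A teacher can perturb one record in $e^{cm}$ ways by mixing in subsets of the others. The perturbations have relative size $m^{-1/2}$. Two of them produce ballots that differ on a fraction $m^{-1/2}$ of the coordinates, so their votes in a fixed direction differ by about $m^{-1/4}$. The best of the $e^{cm}$ choices gains $m^{-1/4}\sqrt m=m^{1/4}$, which supports a radius of that order. Chaining over the simplex shows that no other scale does better.

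### 4.5 Discussion: Is the Collapse Forced by Privacy?

Ballots of the same sensitivity can target the right distribution if the aggregator supplies repulsion. Following the energy-distance remedy of [1], let each teacher vote $b(O(y-x))$, with $y$ uniform in its shard and $O$ a public random rotation. Add the noise, subtract the corresponding tally of $N$ synthetic targets, and rotate back without thresholding.

By symmetry, $\mathbb E\,O^{\mathsf T}b(Oz)$ is a fixed positive multiple of $z/|z|$. The expected update therefore follows the negative gradient of the energy distance to the pooled data. The pooled data are the unique minimizer of that distance, for every $m$. We make no claim about the convergence rate of this variant.

## 5 Numerical Evaluation

The table evaluates the constant in Theorem 3, including two compression ratios used in [22].

| $\kappa$ | $\tau$ | $\kappa\lambda^2$ |
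|---|---|---|
| $1$ (all signs) | 0 | 0.64 |
| $0.54$ | 0.61 | 0.81 |
| $200/784$ (MNIST) | 1.14 | 0.68 |
| $700/12288$ (CelebA) | 1.90 | 0.30 |

The quantity $\kappa\lambda^2$ is the classical efficiency of grouping a normal variable into three classes [6]. For the MNIST parameters and $m=15$, the leading-order squared radius is about 8, against 784 for the data. This only illustrates the scale. These parameters are outside the proved asymptotic range, and images are not isotropic Gaussians.

## 6 Related Work

*DP Generative Models.* PATE-GAN [11], G-PATE [13], GS-WGAN [4] and DataLens [22] all train discriminators on disjoint shards. To our knowledge, no earlier result bounds the diversity of such a generator in terms of the shard size. Convergence results for top-$k$ sign voting [14, 22] concern stationarity for a given objective.

*Small-Sample Transport Losses.* The closest work is by Bellemare et al. [1] and Stanczuk et al. [19]. The former prove that the expected sample Wasserstein loss can have a wrong, even deterministic, minimizer for Bernoulli data. The latter exhibit false minima experimentally and relate them to geometric median clustering. Theorem 3 gives a sharp high-dimensional law for this effect under the cost that top-$k$ ballots induce. Our other theorems require no transport objective. Minibatch transport plans are studied in [2, 9, 10] with both marginals fixed. Minimizers of $F$ are Wasserstein medians, studied for Euclidean cost in [3].

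*Selection and Source Coding.* The principle that choosing among $m$ options costs $\ln m$ is standard; see Russo and Zou [16]. Lei et al. [12] relate entropic transport to rate–distortion theory. Lemma 5 below is a zero-rate optimality condition of the kind that arises for absolute-error distortion [21], which is the case $\tau=0$. Lemma 6 is the usual soft-covering argument [7].

## 7 Conclusion

On Gaussian data, the shard size limits how far top-$k$ voting can hold synthetic records from the mean, and adding teachers does not remove the limit. For isotropic data and $k\propto d$, the squared radius has order $\ln m$ when teachers point and $\sqrt m$ when they blend. The results cover ideal Wasserstein critics and the unsmoothed limit of ideal log-loss discriminators. They do not show that a partly trained neural discriminator belongs to either class.

## A Proofs

### A.1 Two General Lemmas

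**Lemma 2 (Selection).** *Fix a family of $d^{O(d)}$ functions $H$ of a shard. With probability at least $1-e^{-d}$, each satisfies*
$$\frac1N\sum_iH(S_i)\le\ln\mathbb Ee^{H(S)}+\frac{Cd\ln d}N.$$
*For $H(S)=\max_{y\in S}f(y)$, it follows that every pointing selection satisfies*
$$\int f\,d\nu\le\ln m+\ln\mathbb Ee^{f(Y)}+\frac{Cd\ln d}N.$$

*Proof.* Apply Markov's inequality to $\exp\sum_iH(S_i)$ and take a union bound. For the second claim, bound the maximum of $e^f$ by its sum over the shard. ∎

**Lemma 3 (Large coordinates).** *Let $x$ be a rest point with selection $\nu$. Suppose that, with $\nu$-probability at least $3/4$, at most $k$ entries of $y-x$ exceed $u$ in magnitude. Then $(|x_j|-u)_+^2\le4\int y_j^2\,d\nu$ for every $j$.*

*Proof.* On that event, $|y_j|<|x_j|-u$ forces $b(y-x)_j=-\mathrm{sign}(x_j)$. A mean-zero variable in $[-1,1]$ takes this value with probability at most $1/2$. Hence $\nu(|y_j|\ge|x_j|-u)\ge1/4$. ∎

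### A.2 Proof of Lemma 1

Set $c_0=2^{-10}$, $a_j=\tanh^2(tx_j)$ and $\theta_j=c_0\alpha_j\tanh(tx_j)$. With $\theta=\theta_j$ and $s=x_j$, the right side of (3) is
$$\text{at most }e^{8c_0^2a_j}\text{ for all }r,\qquad\text{and at most }e^{-c_0a_j/2}\text{ for }r>t.\tag{5}$$

Choose $t_0\ge0$ with $\Pr(|G|>t_0)=\min\{1,2k/d\}$. The density of $|G-s|$ relative to $|G|$ is $e^{-s^2/2}\cosh(sr)$, which increases in $r$. Therefore
$$\Pr(|G|>t_0)\le\Pr(|G-s|>t_0)\le8p(s).\tag{6}$$
Since $\lambda(t)\le2t$, we also have
$$p(s)\le2\bar\Phi(t-|s|)\le p(0)e^{2t|s|}\le\frac k{2d}\qquad\text{if }t|s|\le\tfrac13.\tag{7}$$

Call $f(y)=\sum_jf_j(y_j)$ a *test* if $\prod_j\mathbb Ee^{f_j(G)}\le1$. By (2), a test satisfies $\mathbb Ee^{f(Y)/\Lambda}\le1$. Put $r_j=|y_j-x_j|$ and
$$L_u(y)=\sum_j\theta_j\,\mathrm{sign}(y_j-x_j)\mathbf 1\{r_j>u\}.$$
In the absence of ties, $\langle\theta,b(y-x)\rangle=L_u(y)$, where the *cutoff* $u$ is the $(k+1)$-th largest $r_j$, or zero if $k=d$. For each fixed $u$, we give a test $f$ such that every $y$ with cutoff $u$ satisfies
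$$\langle\theta,b(y-x)\rangle\le f(y)-c\min\{\Psi(x),k\}.\tag{8}$$
The left side is always at most $4c_0k$.

*Case 1: $u<t_0$.* Take $f=3k/4-\frac12\#\{j:r_j>t_0\}$. This is a test by (6), since $2(1-e^{-1/2})>3/4$. At cutoff $u$ the count is at most $k$, so $f\ge k/4$.

*Case 2: $t_0\le u\le t$.* By (5) and (6), the $j$-th term of $L_u$ has exponential moment at most
$$1+p(x_j)a_j(128c_0^2-c_0/4)\le e^{-c_0\psi(x_j)/8}.$$
Take $f=L_u+c_0\Psi(x)/8$.

*Case 3: $t<u\le8d$.* Let $B=\{j:t|x_j|>1/3\}$ and $c_1=c_0/20$. Take
$$f=L_u+c_1\big(\#\{j\in B:r_j>u\}+\#\{j\notin B:r_j>t\}-3k/4\big).$$
On $B$ we have $a_j>1/10$, so by (5) each coordinate contributes a factor of at most one. By (5) and (7), the other coordinates contribute at most $\exp(k(e^{c_1}-1)/2)\le e^{3c_1k/4}$ in total. Thus $f$ is a test. At cutoff $u$ the two counts sum to at least $k$, so $f\ge L_u+c_1k/4$.

*Case 4: $u>8d$.* Take the test $f=|y|^2/4-d$. Some $|y_j|$ exceeds $4d$, so $f\ge3k$.

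*Uniformity.* Divide the parameters $(x,\theta)$ into $d^{O(d)}$ cells of side at most $d^{-2}$ on which $B$ is constant. Divide $[0,8d]$ into $O(d^3)$ intervals of length at most $d^{-2}$, respecting the cases.

In Cases 1–3, $f$ is a constant plus $d$ step functions, each bounded by one and with at most four jumps. Over one cell and one interval, the constant varies by $O(1)$, and the positions and heights of the jumps vary by $O(d^{-2})$. Replace each term by the upper semicontinuous envelope of its supremum over the cell and interval. This multiplies the exponential moment of each step function by at most $1+O(d^{-2})$. The resulting function $\bar f$ therefore has $\mathbb Ee^{\bar f(Y)/\Lambda}\le C$.

Let $f^*$ be the maximum of the $O(d^3)$ functions obtained for a cell, including the test of Case 4. Then (8) holds with $f^*$ for all $y$ and all parameters in the cell. It also holds at ties, because subgradients are convex combinations of limits of nearby gradients. Since $\mathbb Ee^{f^*(Y)/\Lambda}\le Cd^3$, Lemma 2 gives $\int f^*d\nu\le CR$. Integrating (8) proves the lemma. ∎

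### A.3 Proof of Theorem 1

In the same application of Lemma 2, include the functions $|y_J|^2/(4\Lambda)$ for all coordinate sets $J$. By (2),
$$\int|y_J|^2d\nu\le CR+2|J|.\tag{9}$$
Also include $\max\{f,0\}/\Lambda$ for the test $f=(\ln2)\#\{j:|y_j|>t\}-k/4$. If the count exceeds $k/2$, then $f\ge0.09k$. So this event has $\nu$-probability at most $CR/k\le1/4$.

Let $x$ be a rest point. Its minimizing property and (9) give $\|x\|\le2\int\|y\|\,d\nu\le4d$. Lemma 1 therefore applies with $V=0$. Since $R\le ck$, it gives $\Psi(x)\le CR$.

Let $J=\{j:|x_j|>t\}$. By (4),
$$|x_{J^c}|^2\le CR/e_k,\qquad|J|\le CR\le k/2.$$
Thus Lemma 3 applies with $u=2t$. Together with (9), it gives
$$|x_J|^2\le8t^2|J|+8\int|y_J|^2d\nu\le Ct^2R.$$
Finally $t^2e_k\le C$, so $|x|^2\le CR/e_k$. ∎

### A.4 Proof of Theorem 3

Write $\rho=\rho_\tau$, and apply $\rho'$ coordinatewise. Define the *gain* and its fixed-cutoff version by
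$$g_x(y)=\|y\|-\|y-x\|,\qquad\tilde g_x(y)=\sum_j\big(\rho(y_j)-\rho(y_j-x_j)\big).$$

**Lemma 4 (Fixing the cutoff).** *Let $r_d=o(\sqrt d)$. Uniformly over $|\theta|,|x|\le r_d$,*
$$\ln\mathbb E\exp\langle\theta,b(Y-x)-\rho'(Y-x)\rangle\le o(1)\,(1+|\theta|^2+|x|^2).$$
*Consequently, for each fixed real $A$, $\ln\mathbb Ee^{A(g_x-\tilde g_x)(Y)}\le o(1)(1+|x|^2)$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $r_j=|Y_j-x_j|$. Since $|x|_1=o(d)$, Hoeffding's inequality shows that
$$\#\{j:r_j>\tau+\eta\}\le k\le\#\{j:r_j>\tau-\eta\}$$
fails with probability at most $2e^{-c_\eta d}$. Failure contributes at most $2e^{|\theta|_1-c_\eta d}=o(1)$ to the expectation.

Otherwise the two vectors differ only where $|r_j-\tau|\le\eta$, which has probability at most $2\eta$ for each $j$. Given the magnitudes, the signs are independent. By (3), each such coordinate contributes a factor of at most $e^{w_j}$, where
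$$w_j=\min\{|\theta_j|,\ \theta_j^2/2+(\tau+1)|\theta_jx_j|\}.$$
The expectation is thus at most $o(1)+\prod_j(1+2\eta(e^{w_j}-1))$.

If $|\theta_j|>K$, the logarithm of the $j$-th factor is at most $\theta_j^2/K$. Otherwise it is at most $C\eta e^K(\theta_j^2+x_j^2)$. Take $K$ large and then $\eta$ small.

The second claim follows from Jensen's inequality, since
$$g_x(y)-\tilde g_x(y)=\int_0^1\langle x,b(y-vx)-\rho'(y-vx)\rangle\,dv.\qquad∎$$

**Lemma 5 (Small moves are optimal).** *Let $\ell(a,s)=\ln\mathbb Ee^{a\lambda(\rho(G)-\rho(G-s))}$. Then $\ell(1,s)<0$ for $s\ne0$. As $s\to0$,*
$$\ell(a,s)/s^2\to\kappa\lambda^2a(a-1)/2,$$
*locally uniformly in $a$.*

*Proof.* The variable $\rho(G)-\rho(G-s)$ is bounded by $|s|$. Its mean is $-\kappa\lambda s^2/2+o(s^2)$ and its second moment is $\kappa s^2+o(s^2)$. This gives the limit.

The function $E(s)=e^{\ell(1,s)}$ is even, and $E(0)=1$. For $s>0$,
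$$\frac{E'(s)}\lambda=\Big(\int_{s+\tau}^\infty-\int_{-\infty}^{s-\tau}\Big)\phi(y)e^{\lambda(\rho(y)-\rho(y-s))}dy\le e^{\lambda s}\bar\Phi(\tau+s)-e^{-\lambda s}\bar\Phi(\tau-s).$$
Strict convexity of the hazard rate gives
$$\ln\frac{\bar\Phi(\tau-s)}{\bar\Phi(\tau+s)}=\int_{\tau-s}^{\tau+s}\lambda(u)\,du>2\lambda s.$$
Hence $E'(s)<0$. ∎

**Lemma 6 (Soft covering).** *Let $\pi$ couple $Q$ and $P$, with density $f$ relative to $Q\otimes P$. For a shard $S\sim P^m$, one can construct $(X,Y')$ such that, given $S$, $X\sim Q$ and $Y'$ is uniform on $S$. Their joint law is at most $m\,Q\otimes P$. For every $K>0$, it is within total variation $\pi(f>K)+\frac12\sqrt{K/m}$ of $\pi$.*

*Proof.* Draw $Y'$ uniformly from $S$ and $X'\sim\pi(\cdot\mid Y')$, so that $(X',Y')\sim\pi$. Given $S$, the $Q$-density of $X'$ is $f_S=\frac1m\sum_{y\in S}f(\cdot,y)$. Split $f$ according to whether $f\le K$. The lower part has second moment at most $K$, so
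$$\mathbb E\int|f_S-1|\,dQ\le\sqrt{K/m}+2\pi(f>K).$$
Given $S$, couple $X'$ maximally with $X\sim Q$. The domination holds because $X$ is independent of $S$ and $Y'\in S$. ∎

**Upper bound.** By Theorem 1, all rest points lie in a ball of radius $o(\sqrt d)$. Here $t$ is bounded. Put $C_1=\ln\mathbb Ee^{2\lambda|G|+G^2/3}$, and fix $K\ge4t+2$ with $K^2\ge128C_1$. Define
$$M(a)=\max_{|s|\le K}\ell(a,s)/s^2,$$
using the limiting value at $s=0$. The ratio is jointly continuous and convex in $a$. By Lemma 5, its unique maximizer at $a=1$ is $s=0$. Danskin's theorem, which differentiates such a maximum at its unique maximizer, gives
$$M(1)=0,\qquad M'(1)=\kappa\lambda^2/2.$$

Round a rest point $x$ to $\hat x$ on a grid of mesh $d^{-2}$, and let $J=\{j:|\hat x_j|>K\}$. For fixed $a$ near one, consider $f(y)=a\lambda g_{\hat x}(y)+|y_J|^2/4$. Use Hölder's inequality and Lemma 4 to replace $g$ by $\tilde g$, and let the Hölder exponent on the main term decrease to one. This gives
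$$\ln\mathbb Ee^{f(Y)}\le M(a)|\hat x_{J^c}|^2+C_1|J|+o(1)(1+|\hat x|^2).$$
Lemma 3 with $u=2t$ gives $\frac14\int|y_J|^2d\nu\ge|\hat x_J|^2/64$. The choice of $K$ gives $C_1|J|\le|\hat x_J|^2/128$. For $a$ near one, $M(a)\ge-1/128$. So Lemma 2 yields, for all rest points and their selections,
$$a\lambda\int g_x\,d\nu\le\ln m+(M(a)+o(1))|x|^2+O(1).\tag{10}$$
The left side is nonnegative at a rest point. Choosing $a<1$ with $M(a)<0$ proves (a).

Now let $m\to\infty$, and set
$$v=\frac{\kappa\lambda^2|x|^2}{2\ln m},\qquad\omega=\frac\lambda{\ln m}\int g_x\,d\nu.$$
By (a), $v$ is bounded. Taking $a=1$ in (10) gives $\omega\le1+o(1)$. Taking $a=1+\zeta$ gives
$$(1+\zeta)(\omega-1)\le\zeta(v-1)+o_{\zeta\to0}(|\zeta|)+o_{d\to\infty}(1).$$
Use one small $\zeta$ of each sign. For every $\eta>0$, we obtain $\eta'>0$ such that
$$|v-1|>\eta\quad\Longrightarrow\quad\omega\le1-\eta'+o(1).\tag{11}$$

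**Lower bound.** Fix $\eta\in(0,1)$. Let $Q$ be uniform on $\{\pm s\}^d$, where $ds^2=2(1-\eta)\ln m/(\kappa\lambda^2)$. Since $s\to0$,
$$f(x,y)=\prod_j\big(1+\lambda x_j\rho'(y_j)\big)$$
is the density of a coupling $\pi$ of $Q$ and $P=\mathcal N(0,I)$.

Under $\pi$, both $\ln f$ and $\tilde g$ are sums of $d$ independent terms of size $O(s)$. The terms have means $(1+o(1))\kappa\lambda^2s^2/2$ and $(1+o(1))\kappa\lambda s^2/2$, respectively. By Chebyshev's inequality, in $\pi$-probability,
$$\frac{\ln f}{\ln m}\to1-\eta,\qquad\frac{\lambda\tilde g}{\ln m}\to1-\eta.$$
By Lemma 4, for each fixed $\zeta>0$ the event $|g-\tilde g|>\zeta\ln m$ eventually has $Q\otimes P$-probability at most $m^{-2}$. Its $\pi$-probability is then at most $\pi(f>m)+1/m\to0$.

Apply Lemma 6 with $K=m^{1-\eta/2}$. It follows that $\lambda g_X(Y')/\ln m\to1-\eta$ in probability. Lemmas 4 and 5 and Cauchy–Schwarz give $\mathbb Ee^{|g|}\le m^C$ under $Q\otimes P$. The same moment is at most $m^{C+1}$ under the law of $(X,Y')$, so the convergence also holds in $L^1$.

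Given $S_i$, the pair $(X,Y')$ couples $Q$ with $P_i$. Averaging over shards and letting $\eta\to0$, we obtain, with probability tending to one,
$$F(\delta_0)-\min F\ge(1-o(1))\ln m/\lambda.\tag{12}$$

**Minimizers.** Minimizers exist by compactness, since clipping to the bounding box of the data does not increase $F$. Let $Q$ be one, with optimal couplings $\pi_i$, and put $\nu_x=\frac1N\sum_i\pi_i(\cdot\mid x)$. Then $Q$-almost every $x$ minimizes $\int\|y-z\|\,d\nu_x(y)$ over $z$, because otherwise moving those points would lower $F$. So $x$ is a rest point with selection $\nu_x$, and
$$F(\delta_0)-F(Q)=\frac{\ln m}\lambda\int\omega\,dQ.$$
The bound $\omega\le1+o(1)$ and (12) give the optimal value. With (11), they force $Q(|v-1|>\eta)\to0$ for every $\eta>0$. Since $v$ is bounded, (b) follows. ∎

### A.5 Proof of Theorem 4

Let $\xi_j\sim\mathcal N(0,I_m)$ collect the $j$-th coordinates of a shard. The targets are $y_w=(\langle w,\xi_j\rangle)_j$, with $w$ in the probability simplex.

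**Tools.** The first tool is chaining with mixed tails [8, Theorem 3.5]. Suppose that the increments of a process exceed $\sqrt v\,d_2+v\,d_1$ with probability at most $2e^{-v}$, for metrics $d_1,d_2$ and all $v\ge0$. Then, for $v\ge1$, with probability at least $1-e^{-v}$ its oscillation is at most a universal multiple of
$$\int\sqrt{\ln\mathcal C(d_2,\epsilon)}\,d\epsilon+\int\ln\mathcal C(d_1,\epsilon)\,d\epsilon+\sqrt v\operatorname{diam}d_2+v\operatorname{diam}d_1,$$
where $\mathcal C$ denotes covering numbers.

The second is Schütt's bound [18]. The Euclidean log-covering number of the unit $\ell_1^m$ ball is at most $C\epsilon^{-2}\ln(2m\epsilon^2)$ for $\epsilon\ge m^{-1/2}$. Below that scale it is at most $Cm\ln(3/(\epsilon\sqrt m))$. So the log-covering number $\mathcal H$ of the simplex times a bounded interval satisfies
$$\int\mathcal H(\epsilon)\,d\epsilon\le C\sqrt m,\qquad\int\sqrt{\mathcal H(\epsilon)/\epsilon}\,d\epsilon\le Cm^{1/4}.\tag{13}$$

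The third is Sudakov's inequality [20]. If $n$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\epsilon$, their expected maximum is at least $c\epsilon\sqrt{\ln n}$.

**Upper bound.** Put $D_s(x)=\sum_j|x_j|\min\{1,|x_j|/s\}$. We claim that, for any fixed $r$, all large $d$ and all $|x|\le r$,
$$\ln\mathbb E\exp\big(c\max_wg_x(y_w)\big)\le C\sqrt m-c'D_1(x),\tag{14}$$
with constants independent of $m$ and $r$.

Except with probability $e^{-cd}$, we have $|y_w|\le2\sqrt d\,|w|$ for all $w$. The exception contributes $o(1)$ to the expectation, because $g_x\le|x|_1\le r\sqrt d$. Otherwise, since $|w|\ge m^{-1/2}$, the $k$-th largest magnitude $u$ of $y_w-x$ is at most $C|w|$. By (1),
$$g_x(y_w)\le Z(w,u):=\sum_j\big(\rho_u(y_{w,j})-\rho_u(y_{w,j}-x_j)\big).$$

Divide the parameters into $O(\ln m)$ shells $s\le|w|\le2s$, $0\le u\le Cs$, with dyadic $s\le1$. On a shell, $v\mapsto\mathbb E\rho_u(|w|G-v)$ is even and convex, with second derivative at least $c/s$ for $|v|\le s$. Hence
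$$\mathbb EZ(w,u)\le-cD_s(x).$$

The $j$-th term of $Z$ equals $\frac12\sum_\pm\chi_j(\langle w,\xi_j\rangle\pm u)$, where $\chi_j(v)=|v|-|v-x_j|$. The function $\chi_j$ has slope of magnitude two on an interval $I_j$ of length $|x_j|$ and is constant on either side.

Take two parameter pairs in the shell at distance $\epsilon$, and fix one of the two signs. Let $v_a$, $0\le a\le1$, interpolate linearly between the two arguments of $\chi_j$. The increment $\Delta_j$ of $\chi_j$ satisfies, for integers $q\ge2$,
$$|\Delta_j|^q\le2|x_j|\,(2|v_1-v_0|)^{q-1}\int_0^1\mathbf 1\{v_a\in I_j\}\,da.$$
The weights are nonnegative, so $v_a$ has standard deviation at least $s/\sqrt2$. Let $G_1$ be its standardization. Then $|v_1-v_0|\le\epsilon(1+|G_1|+|G_2|)$ for an independent standard normal $G_2$. Integrating over $G_1$ and $G_2$ gives
$$\sum_j\mathbb E|\Delta_j|^q\le(C\epsilon\sqrt q)^{q-1}D_s(x).$$

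By Bernstein's inequality, the increments of $Z-\mathbb EZ$ satisfy the chaining hypothesis with $d_1=C\epsilon$ and $d_2=C\sqrt{\epsilon D_s(x)}$. The centered value at one base point obeys the same tail bound with $\epsilon=O(1)$. To see this, compare it with an independent copy, using the weights $(w,0)$ and $(0,w)$ in $\mathbb R^{2m}$.

By (13), with probability at least $1-Ce^{-v}$ the whole shell satisfies
$$Z\le-cD_s+C\big(\sqrt{D_s}\,(m^{1/4}+\sqrt v)+\sqrt m+v\big)\le-\tfrac c2D_1+C'(\sqrt m+v).$$
A union bound over the shells and integration in $v$ prove (14).

Apply Lemma 2 to (14) on a grid of mesh $d^{-2}$. For all blending selections and all $|x|\le r$,
$$\int g_x\,d\nu\le C\sqrt m-cD_1(x).$$
Since $D_1(x)\ge\min\{|x|,|x|^2\}$, we can choose $r$ so that the right side is negative on $|x|=r$. The left side is concave in $x$, zero at the origin, and nonnegative at a rest point. So every rest point has $|x|<r$ and $D_1(x)\le C\sqrt m$.

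For $J=\{j:|x_j|>1\}$, this gives $|J|+|x_{J^c}|^2\le C\sqrt m$. By convexity and Lemma 2, every coordinate set $A$ has $\int|y_A|^2d\nu\le C(\ln m+|A|)$. Taking $A$ to be all coordinates, Markov's inequality verifies the hypothesis of Lemma 3 with $u=C$. Taking $A=J$ then gives $|x_J|^2\le C\sqrt m$.

**Lower bound.** For large $m$, the Gilbert–Varshamov bound gives $e^{cm}$ subsets of $\{2,\dots,m\}$ of size $\lfloor m/2\rfloor$ with pairwise symmetric differences at least $m/10$. For each subset, put weight $1/2$ on the first record and spread the rest uniformly over the subset. The resulting family $\mathcal W$ has $|w|\ge1/2$ and pairwise angles at least $c/\sqrt m$. For the finitely many smaller $m$, let $\mathcal W$ consist of two vertices.

Let $\mathbf e=(1,\dots,1)/\sqrt d$. Each teacher chooses the $w\in\mathcal W$ that maximizes $\langle\mathbf e,b(y_w)\rangle$, breaking ties in a fixed order. Call the resulting selection $\nu$.

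By Lemma 4 with $\theta=\pm\mathbf e$, each score differs by $o(1)$ in $L^2$ from $d^{-1/2}\sum_j\rho'(\langle w,\xi_j\rangle/|w|)$. By the central limit theorem, the scores converge to a centered Gaussian vector $(\mathcal G_w)$. For distinct $w,w'$,
$$\mathbb E(\mathcal G_w-\mathcal G_{w'})^2\ge\Pr\Big(\frac{\langle w,\xi_1\rangle}{|w|}\le\tau<\frac{\langle w',\xi_1\rangle}{|w'|}\Big)\ge\frac c{\sqrt m}.$$
Sudakov's inequality gives $\mu:=\mathbb E\max_w\mathcal G_w\ge cm^{1/4}$.

Let $V=\int b(y)\,d\nu$. The teachers' rule is invariant under coordinate permutations, so $\mathbb EV=(\mu+o(1))\mathbf e$. Also $\mathbb E|V-\mathbb EV|^2\le k/N\to0$. Hence $|V-\mu\mathbf e|\to0$ in probability.

Take $x_0=\mu\mathbf e/2$. The variable $\rho(G)-\rho(G-s)-s\rho'(G)$ has mean $-(\phi(\tau)+o(1))s^2$ and second moment $O(|s|^3)$. Together with Lemma 4 and homogeneity, this gives, for each $w\in\mathcal W$,
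$$g_{x_0}(y_w)=\langle x_0,b(y_w)\rangle-\frac{\phi(\tau)|x_0|^2}{|w|}+o(1)\quad\text{in }L^1.$$
Since $\phi(\tau)/|w|\le1$, we obtain $\int g_{x_0}\,d\nu\ge\mu^2/4-o(1)$ with probability tending to one.

Let $x^*$ minimize $\int\|y-x\|\,d\nu$. It is a rest point. Convexity gives $g_x(y)\le\langle x,b(y)\rangle$, so
$$\mu^2/4-o(1)\le\int g_{x^*}\,d\nu\le|x^*|\,(\mu+o(1)).$$
Therefore $|x^*|^2\ge c\sqrt m$. ∎
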